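# Rotting Bandits: The Price of Vanishing Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Rotting Bandit, the mean reward of an arm falls as the arm is pulled. Levine, Crammer and Mannor proved two kinds of guarantee for this problem. For arbitrary decay the regret is $\tilde O(T^{2/3})$, since improved to $\tilde O(\sqrt T)$. For suitable finite sets of known decay models the regret tends to zero. We show that in general no policy has both guarantees, and we determine the trade-off.

For their power-law models $n^{-\theta}$, with smallest and largest exponents $a<b$, let $\gamma=1-a(2-b)/(3b)$. If $\gamma>1/2$, the least worst-case regret compatible with vanishing regret is $(c+o(1))T^{\gamma}\ln^{2/3}T$, for an explicit $c$. Within their parameter range, $\gamma$ can exceed $0.98$. Conversely, under a worst-case budget $T^\alpha$, the best regret on the models follows a staircase of powers of $T$, again with exact constants. Both results come from matching bounds on how much a policy must over-pull each arm, which hold for every rotting instance.

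## 1 Introduction

A Multi-Armed Bandit (MAB) policy usually pays for what it learns, since it must pull an inferior arm to discover that the arm is inferior. Levine et al. [2017] found an exception. In their Rotting Bandits (RB) problem, an arm's mean is a non-increasing function of its number of pulls. When all means decay to zero, the optimal policy itself returns to every arm again and again. A learner who knows a finite list of possible decay curves can use these pulls to identify them, and her regret can tend to zero. Without such a list, the worst-case regret is $\tilde\Theta(\sqrt T)$ [Seznec et al., 2019].

One would like a single policy with vanishing regret when the list is right and a good worst-case bound when it is wrong. A list can easily be wrong about the tail of a curve:

- The response to an advertisement may follow a fitted power law for a long time, and then settle at a floor.
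- A worker may tire of a task at the predicted rate, and then stop getting worse.

This kind of error is the obstruction. Suppose that an arm stops rotting shortly before the optimal policy would leave it. The free pulls do not reveal the change. Yet the arm could now replace a very large number of pulls of a more slowly rotting arm. The learner must either pay to check, or risk that loss.

Our contributions are:

- A lower bound, for every instance, on the probability that a policy with a worst-case guarantee over-pulls an arm by any given amount, and an algorithm that matches it.
- The first-order trade-off, with constants, for the power-law example of Levine et al., and an exact criterion for when their two guarantees can be combined.
- A range of instances and budgets on which knowing the instance improves on a model-free index policy by at most a constant factor.

Section 2 sets up the problem. Section 3 treats arbitrary instances, and Section 4 treats power laws. Section 5 gives examples, Section 6 reviews related work, and Section 7 concludes.

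## 2 Model and Preliminaries

Fix $K\ge2$ and $\sigma>0$. An *instance* $\mu$ consists of $K$ non-increasing sequences $\mu_i:\mathbb N\to(0,1]$. The $n$th pull of arm $i$ yields
$$r_i^n=\mu_i(n)+\sigma\xi_i^n,$$
where the $\xi_i^n$ are independent standard Gaussians. A policy may be randomized and may depend on the horizon $T$. Let $N_i$ be its total number of pulls of arm $i$.

We write $Q(x)=\mathbb P(\xi>x)$ for the standard Gaussian tail, and
$$\ell=\ln T,\qquad L=\sqrt{8\ell},\qquad \kappa=3\sqrt{\ln\ell}.$$

### 2.1 Optimal Policy

Call $(i,n)$ a *slot* of value $\mu_i(n)$. Order the slots by decreasing value, breaking ties by smaller $n$ and then by smaller $i$. Let $\lambda_t$ be the value of the $t$th slot, and put $\lambda=\lambda_T$. Pulling the first $T$ slots is optimal [Heidari et al., 2016; Levine et al., 2017]. We call them the *optimal slots*, and let $N_i^*$ be the number that belong to arm $i$.

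The realized, expected and worst-case regrets are
$$\mathrm{reg}_\mu=\sum_{t\le T}\lambda_t-\sum_i\sum_{n\le N_i}\mu_i(n),\qquad \mathcal R(\pi;\mu)=\mathbb E_\mu\,\mathrm{reg}_\mu,\qquad \mathcal W(\pi)=\sup_\nu\mathcal R(\pi;\nu),$$
where the supremum is over all instances.

**Lemma 2.1.** *If every unpulled optimal slot has value at most $z$, then*
$$\sum_i\sum_{N_i^*<n\le N_i}(\lambda-\mu_i(n))\;\le\;\mathrm{reg}_\mu\;\le\;\sum_i\sum_{N_i^*<n\le N_i}(z-\mu_i(n)).$$

**Proof:** There are as many pulled non-optimal slots as unpulled optimal slots, and the latter have values in $[\lambda,z]$. ∎

## 3 Non-Parametric Case

In this section $\mu$ is an arbitrary reference instance, known to the policy. We ask how closely the policy can follow the optimal allocation for $\mu$ while keeping $\mathcal W$ within a budget $B$.

**Definition 3.1.** The *gain* and the *evidence* at level $y$ are
$$G(y)=\sum_{t\le T}(y-\lambda_t)_+,\qquad d_i(n,y)=\frac1\sigma\Big(\sum_{j\le n}(y-\mu_i(j))_+^2\Big)^{1/2}.$$

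Suppose that arm $i$ stops rotting at level $y$, so that $\mu_i$ becomes $\max\{\mu_i,y\}$. Then $G(y)$ is the extra reward available, and $d_i(n,y)$ measures how visible the change is after $n$ pulls. The function $G$ is convex, vanishes at $\lambda$, and is strictly increasing above $\lambda$.

**Assumption 3.1. (Budget)** $\sqrt T\,\ell^2\le B\le G(1)$, and $T\ge T_0$ for a sufficiently large $T_0$ depending only on $K$ and $\sigma$.

**Definition 3.2.** Let $y_0$ solve $G(y_0)=B$, and let $q(y)=\sqrt{2\ln(G(y)/B)}$. The *margin* of arm $i$ after $n$ pulls is
$$u_i(n)=\min_{y_0\le y\le1}\{d_i(n,y)-q(y)\}.$$

The margin is non-decreasing in $n$. Also $q(y)\le\sqrt\ell$, because $G(y)\le T$.

### 3.1 Lower Bound

**Theorem 3.1.** *Under Assumption 3.1, every policy with $\mathcal W(\pi)\le(1-1/\ell)B$ satisfies, for all $i$ and $0\le n<T$,*
$$\mathbb P_\mu(N_i>n)\ \ge\ Q\big(u_i(n)+\kappa\big)-T^{-4}.$$

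**Proof:** See Appendix B.1.

### 3.2 Verify Then Trust

The Verify Then Trust (VTT) algorithm checks that each arm has rotted below a ladder of levels, and then follows $\mu$. It demands more evidence at levels where an error would cost more.

Define $y_k$ by $G(y_k)=e^kB$, for $0\le k\le\lfloor\ln(G(1)/B)\rfloor$. There are at most $\ell$ levels, and $q(y_k)=\sqrt{2k}$. When $d_i(n,y)>0$, put
$$Z_i(n,y)=\frac{1}{\sigma^2d_i(n,y)}\sum_{j\le n}(y-\mu_i(j))_+\,(y-r_i^j).$$
Under $\mu$, this statistic is Gaussian with mean $d_i(n,y)$ and variance $1$.

We also use the RAW-UCB index of Seznec et al. [2020], with a fixed confidence level. For an arm pulled $n$ times it is
$$U_i=\min_{1\le h\le n}\Big\{\frac1h\sum_{j=n-h+1}^nr_i^j+\frac{2\sigma L}{\sqrt h}\Big\},$$
and $U_i=\infty$ if $n=0$.

> **Algorithm 1: VTT$(\mu,B)$**
>
> **Initialize:** no arm is cleared and the alarm is off. Clearance and the alarm are both permanent.
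>
> In each round, apply the first rule that fits.
> - **Fall back:** if the alarm is on, pull an arm with the largest $U_i$.
> - **Verify:** if some arm is uncleared, pull an uncleared arm with the largest $U_i$.
> - **Trust:** pull the first unpulled slot in the order of $\mu$.
>
> After the $n$th pull of arm $i$, perform the following in order.
> - **Clear** arm $i$ if $d_i(n,y_0)\ge1$ and $Z_i(n,y_k)\ge\sqrt{2k}+\kappa$ for all $k$.
> - **Raise the alarm** if either of these holds:
>   - (A1) $\sum_{j=n-h+1}^n(\mu_i(j)-r_i^j)>\sigma L\sqrt h$ for some $1\le h\le n$;
>   - (A2) arm $i$ is still uncleared and $d_i(n,y_0)\ge2L$.

**Theorem 3.2.** *Under Assumption 3.1, VTT has the following properties.*

*(i) For every instance $\nu$, $\mathbb E_\nu(\mathrm{reg}_\nu-B)_+\le B/\ell$. In particular, $\mathcal W\le(1+1/\ell)B$.*

*(ii) Under $\mu$, the alarm is raised with probability at most $2KT^{-2}$. If it is not raised, all slots of value at least $y_0$ are pulled. For $N_i^*\le n<T$,*
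$$\mathbb P_\mu(N_i>n,\ \text{no alarm})\ \le\ (1+1/\ell)\,Q\big(u_i(n)-3\kappa\big).$$

**Proof:** See Appendix B.2.

Apart from small additive terms, the two theorems differ by factors $1\pm1/\ln T$ and by a shift of $O(\sqrt{\ln\ln T})$ in the margin, whose natural scale is $\sqrt{\ln T}$. They require no regularity of $\mu$.

**Corollary 3.3.** *Every policy $\pi$ as in Theorem 3.1 satisfies*
$$\mathcal R(\pi;\mu)\ge\sum_i\sum_{n=N_i^*}^{T-1}(\lambda-\mu_i(n+1))\,Q(u_i(n)+\kappa)-KT^{-3},\tag{1}$$
*while*
$$\mathcal R(\mathrm{VTT};\mu)\le(1+1/\ell)\sum_i\sum_{n=N_i^*}^{T-1}(y_0-\mu_i(n+1))\,Q(u_i(n)-3\kappa)+2K/T.\tag{2}$$
*For $K=2$, both $\lambda$ in (1) and $y_0$ in (2) may be replaced by $\mu_{3-i}(T-n)$.*

**Proof:** Combine the theorems with Lemma 2.1, bounding the regret by $T$ when the alarm is raised. For $K=2$, use instead the identity
$$\mathrm{reg}_\mu=\sum_i\sum_{N_i^*\le n<N_i}\big(\mu_{3-i}(T-n)-\mu_i(n+1)\big).\qquad∎$$

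## 4 Parametric Case

Let $\Theta\subset(0,1/2)$ be a fixed finite set. For $\theta\in\Theta^K$, let $\mu^\theta_i(n)=n^{-\theta_i}$. With $\Theta\subset[0.01,0.49]$, this is the asymptotically vanishing case of Example 4.1 of Levine et al. [2017], for which their Theorem 4.1 gives regret $o(1)$. All asymptotics below are as $T\to\infty$.

For notation only, sort the arms so that $\theta_1\le\dots\le\theta_K$. If $K_1$ arms have exponent $\theta_1$, then $\lambda\sim(T/K_1)^{-\theta_1}$. Define
$$s_i=\theta_i\lambda^{1+1/\theta_i},\qquad \delta_i=(6\sigma^2s_i)^{1/3},\qquad w_i=\frac{\delta_i}{s_i},\qquad C_i=\frac{\delta_iw_i}{2},\qquad H_i=\frac{T\delta_i^2}{2\theta_1\lambda}.$$

Arm $i$ crosses the level $\lambda$ with slope $-s_i$. Detecting this slope takes about $w_i$ pulls, during which the mean falls by $\delta_i$. Making these extra pulls costs about $C_i$, while overlooking an arm that stopped rotting at $\lambda+\delta_i$ costs about $H_i$. We have $C_i\asymp T^{\beta_i}$ and $H_i\asymp T^{\gamma_i}$, where
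$$\beta_i=\frac{\theta_1}{3}\Big(1+\frac1{\theta_i}\Big),\qquad \gamma_i=1+\theta_1-2\beta_i.$$

Our upper bounds use a policy that knows $\Theta$ but not $\theta$. It detects the models with the Closest To Origin rule of Levine et al. and then runs VTT. We call it D-VTT and specify it in Appendix C.2.

### 4.1 The Price of a Worst-Case Guarantee

**Theorem 4.1.** *Let $\alpha\in[1/2,1)$, and let $W_T=T^{\alpha+o(1)}$ with $W_T\ge\sqrt T\ell^3$. For $\theta\in\Theta^K$ with $\alpha\notin\{\gamma_1,\dots,\gamma_K\}$, put*
$$R^*_\alpha(\theta)=\sum_{i:\gamma_i>\alpha}C_i\big((\gamma_i-\alpha)\ln T\big)^{2/3}.$$

*(i) Every policy with $\mathcal W(\pi)\le W_T$, even one designed for this $\theta$, has $\mathcal R(\pi;\mu^\theta)\ge(1-o(1))R^*_\alpha(\theta)$.*

*(ii) D-VTT with $B=W_T/2$ has $\mathcal W\le W_T$ for large $T$. Simultaneously for all such $\theta$, its regret is at most $(1+o(1))R^*_\alpha(\theta)+O(1/T)$.*

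**Proof:** See Appendix C.3.

The optimal exponent is therefore a step function of $\alpha$. Relaxing the budget changes only the constant until $\alpha$ passes some $\gamma_i$, and then the regret drops by a power of $T$. On the first step, the model is worth only a constant factor.

**Proposition 4.2.** *Suppose $\theta_1<\theta_2$. The model-free policy that always pulls an arm with the largest $U_i$ has $\mathcal W=O(\sqrt{T\ln T})$, and regret $O(C_2\ln^{2/3}T)$ on $\mu^\theta$. This is $O(R^*_\alpha(\theta))$ whenever $1/2\le\alpha<\gamma_2$.*

**Proof:** See Appendix C.4.

### 4.2 The Price of Vanishing Regret

Let $a=\min\Theta<b=\max\Theta$, and put
$$\beta=\frac{a(1+b)}{3b},\qquad \gamma=1-\frac{a(2-b)}{3b}.$$

**Theorem 4.3.** *Suppose $\gamma>1/2$. For $0\le\rho<\beta$, put*
$$W^*_\rho=\frac{\big(6\sigma^2b(\beta-\rho)\big)^{2/3}}{2a}\,(K-1)^{1-\gamma}\,T^\gamma\ln^{2/3}T.$$

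*(i) Every policy with regret at most $T^{\rho+o(1)}$ on all the instances $\mu^\theta$ has $\mathcal W\ge(1-o(1))W^*_\rho$.*

*(ii) With a suitable budget, D-VTT has regret $o(T^\rho)$ on all these instances, and $\mathcal W\le(1+o(1))W^*_\rho$.*

*If instead $\gamma\le1/2$, then D-VTT attains regret $O(1/T)$ on all these instances with $\mathcal W\le\sqrt T\ln^3T$.*

**Proof:** See Appendix C.5.

The case $\rho=0$ settles when the parametric and non-parametric guarantees can be combined.

**Corollary 4.4.** *Vanishing regret on $\Theta^K$ is compatible with worst-case regret $\tilde O(\sqrt T)$ if and only if $a\ge 3b/(4-2b)$. It is compatible with $\tilde O(T^{2/3})$ if and only if $a\ge b/(2-b)$.*

## 5 Examples

**Three arms.** For $\theta=(0.1,0.2,0.4)$, Theorem 4.1 gives the following.

| Worst-case budget $T^\alpha$ | Least regret on $\mu^\theta$ |
|---|---|
| $1/2<\alpha<7/10$ | of order $T^{1/5}\ln^{2/3}T$ |
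| $7/10<\alpha<13/15$ | of order $T^{7/60}\ln^{2/3}T$ |
| $13/15<\alpha<1$ | $O(1/T)$ |

Even the original $\tilde O(T^{2/3})$ guarantee thus forces regret above $T^{1/5}$ on this instance.

**Two models.** Take $\Theta=\{0.01,0.49\}$, the endpoints of the range in Levine et al. Any policy with vanishing, or even polylogarithmic, regret on these models has worst-case regret above $T^{0.989}$ for large $T$.

## 6 Related Work

**Rotting Bandits.** Heidari et al. [2016] solved the noiseless problem, and Levine et al. [2017] introduced the noisy one. Seznec et al. [2019, 2020] obtained $\tilde O(\sqrt{KT})$ regret together with problem-dependent upper bounds. For the rested problem, the lower bounds they compare against come from stationary or noiseless instances. Theorem 3.1 applies at every instance, and Theorem 4.1 evaluates it sharply on instances that keep rotting. The index $U_i$, and the window argument that bounds its losses, are due to Seznec et al. Kim et al. [2022] prove minimax bounds for a different problem with infinitely many arms.

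**Instance-dependent lower bounds.** Improving one arm and changing measure is the method of Lai and Robbins [1985]. For stationary arms, tolerating regret $T^\alpha$ multiplies their logarithmic bound by $1-\alpha$ [Salomon et al., 2013; Lattimore and Szepesvári, 2020, Ch. 16]. The factor $\gamma_i-\alpha$ is its counterpart here.

**Regret trade-offs.** Lattimore [2015] characterizes the cost of favouring one stationary arm. Garivier and Moulines [2011] prove a conflict between stationary and switching guarantees by letting a bad arm improve for a while. Seznec et al. [2020] point out that rotting rules out that construction. In our construction no mean ever increases. Verifying a guessed solution appears in Karnin [2016], and switching to a robust policy after a failed test appears in Bubeck and Slivkins [2012].

**Non-parametric statistics.** The cube-root scale and the flattening of a monotone curve are familiar from shape-constrained inference [e.g., Cai et al., 2013]. The logarithm in Theorem 4.3 is analogous to the penalty for superefficiency in Brown and Low [1996]. The polynomial gap between $C_i$ and $H_i$ arises because arms with different slopes compete for the same pulls.

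## 7 Discussion

We determined how far the two guarantees of Levine et al. can be improved together. For every instance, the margin $u_i$ describes the over-pulling that a worst-case guarantee requires. For power laws it yields the optimal regret with its constant.

Our results assume Gaussian noise and a fixed number of arms. As usual in minimax statements, the bad instance depends on $T$. For general instances with $K>2$, the bounds on pull probabilities match, but the weights in (1) and (2) can differ.

Two questions remain open: (i) whether the same constants can be reached without knowing $T$, and (ii) whether a model-free policy can attain the exact constant on the first step of the staircase.

## A Gaussian Inequalities

We use three standard facts.

**(G1)** For $x,h\ge0$, $Q(x+h)\le e^{-h^2/2}Q(x)$. Also, $\ln Q(x)\sim-x^2/2$ as $x\to\infty$.

**(G2)** (Neyman–Pearson.) Let $P,P'$ be Gaussian laws with covariance $\sigma^2I$ whose means are at distance $\sigma d$. If a possibly randomized event $A$ has $P'(A)\le Q(x)$, then $P(A)\le Q(x-d)$.

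**(G3)** (Ville.) Let $S_n$ be the partial sums of independent centered Gaussians, with $\mathrm{Var}\,S_n=d_n^2$. For $\eta,c>0$,
$$\mathbb P(\exists n:\ \eta S_n-\eta^2d_n^2/2\ge c)\le e^{-c}.$$

Let $\mathcal E$ be the event that $|\sum_{n\in I}\xi_i^n|\le L\sqrt{|I|}$ for every arm $i$ and every interval $I\subset\{1,\dots,T\}$. By (G1) and a union bound, $\mathbb P(\mathcal E^c)\le KT^{-2}$.

## B Non-Parametric Case

In this appendix, implicit constants depend only on $K$ and $\sigma$. Put $D=2\sigma L\sqrt{KT}+K$. By Assumption 3.1, $D=O(B\ell^{-3/2})$.

### B.1 Proof of Theorem 3.1

Let $y$ attain the minimum defining $u_i(n)$. Write $d=d_i(n,y)$ and $q=q(y)$. If $d\ge2L$, then $Q(d-q+\kappa)\le Q(L)\le T^{-4}$ and the claim is trivial. So assume $d<2L$.

***Step 1: construct the alternative.*** Let $\nu$ agree with $\mu$ except that $\nu_i=\max\{\mu_i,y\}$. Under $\nu$, one can keep the $\mu$-optimal slots of value at least $y$ and spend the remaining rounds on arm $i$. This earns at least $\sum_t\lambda_t+G(y)$.

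On the event $A=\{N_i\le n\}$, the slots pulled by the policy have total $\nu$-value at most
$$\sum_t\lambda_t+\sum_{j\le n}(y-\mu_i(j))_+\le\sum_t\lambda_t+\sigma d\sqrt T,$$
by Cauchy–Schwarz. Hence $\mathrm{reg}_\nu\ge G(y)-D\ge(1-\frac1{2\ell})G(y)$ on $A$. Since regret is non-negative,
$$\mathbb P_\nu(A)\le\frac{(1-1/\ell)B}{(1-\frac1{2\ell})G(y)}\le\Big(1-\frac1{2\ell}\Big)e^{-q^2/2}.$$

***Step 2: show that $\mathbb P_\nu(A)\le Q(q-\kappa)$.*** If $q\le\kappa/2$, then
$$Q(q-\kappa)\ge1-\tfrac12e^{-\kappa^2/8}\ge1-\tfrac1{2\ell}.$$
If $q>\kappa/2\ge2$, then
$$Q(q-\kappa)\ge Q(q-2)\ge(2\pi)^{-1/2}e^{-(q-1)^2/2}\ge e^{-q^2/2}.$$

***Step 3: change measure.*** The event $A$ is determined by the policy's randomization, the rewards of the other arms, and the first $n$ rewards of arm $i$. The means of these rewards under $\mu$ and $\nu$ are at distance $\sigma d$. By (G2), $\mathbb P_\mu(A)\le Q(q-\kappa-d)$. Equivalently, $\mathbb P_\mu(N_i>n)\ge Q(d-q+\kappa)$. ∎

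### B.2 Proof of Theorem 3.2

Steps 1–4 prove (i), so the true instance there is an arbitrary $\nu$. The quantities $G,\lambda,d_i$ and the term "optimal slot" refer to $\mu$.

***Step 1: bound the Verify pulls.*** Suppose that arm $i$ receives $p_i$ Verify pulls. These are its first pulls. If $p_i\ge1$, then (A2) did not fire before the last of them, so $d_i(p_i-1,y_0)<2L$. By Cauchy–Schwarz,
$$\sum_i\sum_{j\le p_i}(y_0-\mu_i(j))_+\le\sum_i(2\sigma L\sqrt{p_i}+1)\le D.\tag{3}$$

***Step 2: bound all pulls before the fall-back.*** Let $n_i$ count the Verify and Trust pulls of arm $i$. We claim that for $z\ge y_0$,
$$\sum_i\sum_{j\le n_i}(z-\mu_i(j))_+\le(1+D/B)\,G(z).\tag{4}$$

Optimal slots contribute at most $G(z)$. Every Trust pull is an optimal slot, so each remaining slot is a Verify pull of some value $x\le\lambda$. By convexity of $G$,
$$\frac{z-x}{y_0-x}\le\frac{z-\lambda}{y_0-\lambda}\le\frac{G(z)}{B}.$$
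Together with (3), this proves (4).

***Step 3: bound the probability of a false clearance.*** We use a standard peeling argument. Let $F_{i,k}$ be the event that arm $i$ becomes cleared after a pull $n$ with $\nu_i(n)\ge y_k$. Put
$$g=\sqrt{2k}+\kappa,\qquad d_n=d_i(n,y_k),\qquad S_n=-\frac1\sigma\sum_{j\le n}(y_k-\mu_i(j))_+\,\xi_i^j.$$
On $F_{i,k}$ we have $y_k-r_i^j\le-\sigma\xi_i^j$ for all $j\le n$. Thus $S_n\ge gd_n$, where $1\le d_n\le\sqrt T/\sigma$.

Consider the numbers $\eta=g(1+1/g)^{-p}$ for $p=0,1,\dots$. One of the first $O(g\ell)=O(\ell^{3/2})$ of them satisfies $g\le\eta d_n<g+1$. For this $\eta$,
$$\eta S_n-\frac{\eta^2d_n^2}2\ge\frac{g^2-(\eta d_n-g)^2}2\ge\frac{g^2-1}2.$$
By (G3) and a union bound,
$$\mathbb P_\nu(F_{i,k})=O\big(\ell^{3/2}e^{-k-\kappa^2/2}\big)=O(e^{-k}\ell^{-3}).\tag{5}$$

***Step 4: bound the regret.*** Work on $\mathcal E$. Let $z=\max_i\nu_i(N_i+1)$, attained by arm $i^*$. Lemma 2.1, applied to $\nu$, gives
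$$\mathrm{reg}_\nu\le\sum_i\sum_{j\le N_i}(z-\nu_i(j))_+.\tag{6}$$

Throughout the run, $U_{i^*}\ge z$. Call a round *contested* if $i^*$ is among the arms whose indices are compared. The arm pulled in such a round has index at least $z$.

Suppose that the last contested pull of arm $i$ is its $(n+1)$th. The indices $j\le n$ with $\nu_i(j)<z$ form a window ending at $n$, of some length $h\ge0$. Using this window in $U_i\ge z$ gives
$$\sum_{j\le n}(z-\nu_i(j))_+\le3\sigma L\sqrt h.$$
Hence the contested rounds contribute at most $3\sigma L\sqrt{KT}+K\le2D$ to (6). If every round is contested, then $\mathrm{reg}_\nu\le B$.

Otherwise $i^*$ was cleared. All uncontested rounds are Verify or Trust rounds. Consider the window $I=\{j<n_i:\nu_i(j)<z\}$. If it is non-empty, it ends at pull $n_i-1$, where (A1) did not fire. Therefore
$$\sum_{j\in I}(\mu_i(j)-\nu_i(j))\le2\sigma L\sqrt{|I|}.$$
Sum over the arms, allow $1$ for each pull $n_i$, and apply (4). Adding the contested rounds, we obtain
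$$\mathrm{reg}_\nu\le3D+(1+D/B)\,G(\max\{z,y_0\}).$$

If $z<y_0$, this bound equals $B+4D$. If $z\ge y_0$, let $k$ be largest with $y_k\le z$. Then $F_{i^*,k}$ occurs and $G(z)\le e^{k+1}B$, so $\mathrm{reg}_\nu-B\le2e^{k+1}B$. Accounting for $\mathcal E^c$ and using (5),
$$\mathbb E_\nu(\mathrm{reg}_\nu-B)_+\le4D+\sum_{i,k}2e^{k+1}B\,\mathbb P_\nu(F_{i,k})+\frac KT=O(B\ell^{-3/2}).$$
This proves (i).

***Step 5: analyze the run under $\mu$.*** Let $\tau_i$ be the first $n\le T$ at which $r_i^1,\dots,r_i^n$ pass the clearance test, or $\infty$ if there is none. We claim that for $n\le T$,
$$\mathbb P_\mu(\tau_i>n)\le(1+1/\ell)\,Q(u_i(n)-3\kappa).\tag{7}$$

Write $u=u_i(n)$. If $u<2\kappa$, the right side is at least $(1+1/\ell)(1-Q(\kappa))\ge1$. If $u\ge2\kappa$, then $d_i(n,y_0)\ge u\ge1$, and each level fails its test at $n$ with probability at most $Q(u-\kappa)$. By (G1), $\ell\,Q(u-\kappa)\le Q(u-2\kappa)$. This proves (7).

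Condition (A1) cannot fire on $\mathcal E$. For (A2), let $n_0\le T$ be the first $n$ with $d_i(n,y_0)\ge2L$, if there is one. An alarm from arm $i$ requires $\tau_i>n_0$. Since
$$u_i(n_0)-3\kappa\ge2L-\sqrt\ell-3\kappa\ge L,$$
this has probability at most $T^{-4}$ by (7). The total alarm probability is therefore at most $2KT^{-2}$.

Suppose now that there is no alarm. Over any $T$ slots, the quantities $(y_0-\mu_i(j))_+$ sum to at least $G(y_0)=B>D$. By (3), Verify therefore lasts fewer than $T$ rounds, and each arm is cleared after $\tau_i$ pulls.

Clearance implies $\mu_i(\tau_i)<y_0$, so all slots of value at least $y_0$ are pulled. Trust pulls only optimal slots, so $N_i\le\max\{\tau_i,N_i^*\}$. Now (ii) follows from (7). ∎

## C Parametric Case

In this appendix, constants may also depend on $\Theta$ and on the other fixed parameters. Since $\lambda_t\to0$, we have $G(1)\sim T$. Hence all budgets used below satisfy Assumption 3.1 for large $T$.

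### C.1 Local Scaling

For arm $i$, we use the coordinates $n=N_i^*+xw_i$ and $y=\lambda+v\delta_i$.

**Lemma C.1.** *We have $\lambda\sim(T/K_1)^{-\theta_1}$. Uniformly over $0\le x,v\le2\ell$ with $n$ an integer,*

*(a) $d_i(n,y)=\sqrt{2(x+v)^3}+o(1)$;*

*(b) $\sum_{N_i^*<j\le n}(y-\mu_i(j))=C_i\,(x^2+2xv+o(1))$;*

*(c) $G(y)=(1+o(1))H_iv^2+o(1)$.*

**Proof:** Put $\bar n_i=\lambda^{-1/\theta_i}$. Then $\bar n_i-1\le N_i^*\le\bar n_i$, so $\sum_i\bar n_i=T+O(1)$. This gives $K_1\bar n_1\sim T$ and the estimate for $\lambda$.

Since $\theta_i<1/2$, both $w_i/\bar n_i=\delta_i/(\theta_i\lambda)$ and $1/w_i$ are $O(T^{-c})$ for some $c>0$. Taylor expansion at $\bar n_i$ gives, for $|j-N_i^*|\le3\ell w_i$,
$$\mu_i(j)=\lambda-\delta_i\Big(\frac{j-N_i^*}{w_i}+O(\ell^2T^{-c})\Big).$$
Earlier slots have value above $y$. Comparing sums with integrals gives
$$\sigma^2d_i(n,y)^2=\delta_i^2w_i\big((x+v)^3/3+o(1)\big).$$
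Since $\delta_i^2w_i=6\sigma^2$, this is (a). In the same way, the sum in (b) equals $\delta_iw_i(x^2/2+xv+o(1))$.

For (c), write $G(y)=\int_\lambda^y\#\{t\le T:\lambda_t<z\}\,dz$. As $y/\lambda\to1$, the integrand is
$$\sum_k(\lambda^{-1/\theta_k}-z^{-1/\theta_k})+O(1)=(1+o(1))\frac{T(z-\lambda)}{\theta_1\lambda}+O(1).$$
Integrating proves (c). ∎

Let $\Psi_i$ denote the inner sum for arm $i$ in (2), and write $y_0=\lambda+v_i\delta_i$.

*Observation 1.* If $x\ge\ell$ or $v\ge\ell$, then (a) and monotonicity give $d_i(n,y)-q(y)\ge\ell$. Hence the terms of $\Psi_i$ with $x\ge\ell$ sum to $O(1/T)$. If $v_i\ge\ell$, then $\Psi_i=O(1/T)$. By (c), this last case holds whenever $H_i\ell^2=o(B)$.

*Observation 2.* If $v_i<\ell$, then by (b) the weights $y_0-\mu_i(n+1)$ of the terms with $x<\ell$ sum to $O(C_i\ell^2)$.

### C.2 Detecting the Models

Let $m=\lceil\ell^{2/(1-2b)}\rceil$, where $b=\max\Theta$. D-VTT pulls every arm $m$ times and chooses $\hat\theta_i\in\Theta$ to minimize $|\sum_{j\le m}(r_i^j-j^{-\hat\theta_i})|$. It then simulates VTT$(\mu^{\hat\theta},B)$ from the beginning. Whenever the simulation asks for a slot that was already pulled, it receives the stored reward. D-VTT stops after $T$ real pulls.

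**Lemma C.2.** *Suppose $\sqrt T\ell^2\le B\le T^{1-c}$ for a constant $c>0$. Then D-VTT has $\mathcal W\le(1+o(1))B$. Its regret on each $\mu^\theta$ is at most $(1+o(1))\sum_i\Psi_i+O(1/T)$.*

**Proof:** Run all $|\Theta|^K$ versions of VTT for $T$ rounds on the same table of rewards, and denote their regrets by $\mathrm{reg}^{\theta'}$. D-VTT pulls at least $T-Km$ of the slots pulled by the version it selects. Its regret is therefore at most
$$Km+B+\sum_{\theta'\in\Theta^K}(\mathrm{reg}^{\theta'}-B)_+.$$
Theorem 3.2(i) gives the first claim.

For two different models, the sums of the first $m$ means differ by $\Omega(m^{1-b})$. Under $\mu^\theta$, detection thus fails with probability $e^{-\Omega(m^{1-2b})}=e^{-\Omega(\ell^2)}$.

Next, $G(y)\ge\frac T2(y-\lambda_{\lceil T/2\rceil})$ implies $y_0\le\lambda_{\lceil T/2\rceil}+2B/T$. This is polynomially small, so $y_0\le m^{-b}$ for large $T$. If the correct version of VTT raises no alarm, it therefore pulls every arm at least $m$ times, by Theorem 3.2(ii). If detection is also correct, D-VTT pulls exactly the same slots. The remaining cases have probability $O(T^{-2})$, so (2) gives the second claim. ∎

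### C.3 Proof of Theorem 4.1

Fix $\varepsilon\in(0,1)$. For an arm with $\gamma_i>\alpha$, put $X_i=((\gamma_i-\alpha)\ell)^{1/3}$. Such an arm has $\theta_i>\theta_1$, because $\gamma_1=(1+\theta_1)/3<1/2$. In particular, $N_i^*+2\ell w_i<T$.

**Lower bound.** Take $B=2W_T$, and let $\gamma_i>\alpha$. By Lemma C.1(c), the level $y=\lambda+\delta_i$ lies in $[y_0,1]$ and has $q(y)\sim\sqrt{2X_i^3}$. For $x\le(1-\varepsilon)X_i$, part (a) gives
$$d_i(n,y)\le\big((1-\varepsilon)^{3/2}+o(1)\big)\sqrt{2X_i^3}.$$
Thus $u_i(n)\le-\Omega(\sqrt\ell)$, and $Q(u_i(n)+\kappa)\to1$ uniformly on this range. By part (b), arm $i$ contributes at least $((1-\varepsilon)^2-o(1))C_iX_i^2$ to (1). Sum over the arms and let $\varepsilon\to0$.

**Upper bound.** Take $B=W_T/2$. Lemma C.2 gives $\mathcal W\le W_T$. If $\gamma_i<\alpha$, then $\Psi_i=O(1/T)$ by Observation 1.

If $\gamma_i>\alpha$, then $v_i=o(1)$. For $v_i\le v\le\ell$ we have $q(y)\le(1+o(1))\sqrt{2X_i^3}$. Part (a) and Observation 1 now give $u_i(n)\ge\Omega(\sqrt\ell)$ for all $x\ge(1+\varepsilon)X_i$. By the two observations, these terms of $\Psi_i$ sum to
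$$O(C_i\ell^2)\,T^{-\Omega(1)}+O(1/T)=o(C_i).$$
By part (b), the earlier terms sum to at most $((1+\varepsilon)^2+o(1))C_iX_i^2$. Apply Lemma C.2 and let $\varepsilon\to0$. ∎

### C.4 Proof of Proposition 4.2

Every round of this policy is contested in the sense of Appendix B.2, so $\mathcal W\le2D+K/T$. For the bound on $\mu^\theta$, work on $\mathcal E$. Its complement costs at most $K/T$.

***Step 1: under-pulled arms have large indices.*** Suppose that arm $i$ currently has fewer than $N_i^*$ pulls. By convexity, $\mu_i(j)\ge\lambda+s_i(\bar n_i-j)$. Therefore
$$U_i\ge\lambda+\min_{h\ge1}\Big(\frac{s_ih}2+\frac{\sigma L}{\sqrt h}\Big)\ge\lambda+\frac{\delta_i}2.\tag{8}$$
The last inequality follows by considering $h\ge w_i$ and $h<w_i$ separately.

***Step 2: bound the over-pulls.*** Suppose $N_i=N_i^*+h+1$ with $h\ge1$. Some other arm stays under-pulled throughout, so the last pull of arm $i$ was made with $U_i>\lambda$.

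Use the window of length $xw_i=\min\{h,\lfloor\ell w_i\rfloor\}$. Its values are at most those of the first $xw_i$ non-optimal slots of the arm. Lemma C.1(b) gives
$$C_i(x^2-o(1))\le3\sigma L\sqrt{xw_i}=\sqrt6\,LC_i\sqrt x.$$
Hence $x=O(\ell^{1/3})$, and so $h=O(w_i\ell^{1/3})$.

***Step 3: only arm 1 loses pulls.*** Once arm 1 has at least $N_1^*-w_1$ pulls, a window of length $\lceil w_1\rceil$ gives
$$U_1\le\lambda+O(L\delta_1)=\lambda+o(\delta_2).$$
By (8), arm 1 can then be pulled only if every other arm has reached its optimal count. In particular, arm 1 is not over-pulled.

By Step 2, the total over-pull is then $O(w_2\ell^{1/3})=o(w_1)$. So arm 1 had at least $N_1^*-w_1$ pulls before its last pull, and no other arm ends under-pulled. The unpulled optimal slots thus have value at most $\lambda+O(s_1w_2\ell^{1/3})=\lambda+o(\delta_2)$. Lemmas 2.1 and C.1(b) bound the regret by $O(\sum_{i\ge2}C_i\ell^{2/3})=O(C_2\ell^{2/3})$. ∎

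### C.5 Proof of Theorem 4.3

For every instance and arm,
$$\gamma_i=1-\frac{\theta_1(2-\theta_i)}{3\theta_i}\le\gamma,$$
with equality exactly when $\theta_1=a$ and $\theta_i=b$. In that case $\beta_i=\beta$ and
$$H_i\sim\frac{(6\sigma^2b)^{2/3}}{2a}K_1^{1-\gamma}T^\gamma.$$
Let $H$ be the right side at its largest possible value, $K_1=K-1$.

If $\gamma\le1/2$, take $B=\sqrt T\ell^3/2$. Then $H_i\ell^2=o(B)$ for every arm of every instance. Observation 1 and Lemma C.2 prove the last assertion of the theorem.

Now let $\gamma>1/2$. Put $Y=((\beta-\rho)\ell)^{1/3}$, so that $W^*_\rho=HY^2$. Fix $\varepsilon\in(0,1)$.

**Lower bound.** Suppose that $\mathcal W\le(1-\varepsilon)^3HY^2$ for infinitely many $T$. Take $\theta=(a,\dots,a,b)$ and
$$B=G\big(\lambda+(1-\varepsilon)Y\delta_K\big)\sim(1-\varepsilon)^2HY^2.$$
Then (1) applies at all sufficiently large such $T$. For $0\le x\le1$, Lemma C.1(a) gives
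$$u_K(n)\le d_K(n,y_0)\le(1+o(1))\sqrt{2(1-\varepsilon)^3(\beta-\rho)\ell}.$$
The weights of these terms in (1) sum to $(1+o(1))C_K$. By (G1),
$$\mathcal R(\pi;\mu^\theta)\ge T^{\,\beta-(1-\varepsilon)^3(\beta-\rho)-o(1)}.$$
The limiting exponent is strictly larger than $\rho$, which is a contradiction. Letting $\varepsilon\to0$ proves (i).

**Upper bound.** Take $B=(1+\varepsilon)^2HY^2$, and consider any instance $\mu^\theta$ and any arm $i$. If $v_i\ge\ell$, then $\Psi_i=O(1/T)$ by Observation 1. This covers all arms with $\gamma_i<\gamma$.

Otherwise $\gamma_i=\gamma$ and $H_i\le(1+o(1))H$. Lemma C.1(c) then gives $v_i\ge(1+\varepsilon-o(1))Y$. For $v_i\le v\le\ell$ we have $G(y)/B=O(\ell^2)$, so $q(y)=O(\sqrt{\ln\ell})$. By Lemma C.1(a) and Observation 1,
$$u_i(N_i^*)\ge(1-o(1))\sqrt{2(1+\varepsilon)^3(\beta-\rho)\ell}.$$
Since $u_i$ is non-decreasing, the two observations yield
$$\Psi_i\le T^{\,\beta-(1+\varepsilon)^3(\beta-\rho)+o(1)}+O(1/T)=o(T^\rho).$$

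By Lemma C.2, D-VTT has regret $o(T^\rho)$ on every $\mu^\theta$, and $\mathcal W\le((1+\varepsilon)^2+o(1))W^*_\rho$. This holds for each fixed $\varepsilon$, so letting $\varepsilon$ tend to zero sufficiently slowly with $T$ proves (ii). ∎
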